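# A Direct Proof for Matching Problems with Delta-Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kakimura and Takamatsu proved that a maximum cardinality bipartite matching can be found in deterministic polynomial time when one vertex side is constrained by a projection of an untwisted linear delta-matroid and the other by a linear matroid, both represented over the rationals. Their proof relies on the linear delta-matroid parity algorithm of Geelen, Iwata, and Murota.

We prove this theorem from elementary linear algebra, without calling any matching, parity, or greedy algorithm. We substitute integers into one skew-symmetric matrix and improve them one at a time. A single derivative identity shows that a local optimum suffices. We also reprove their theorem on weighted non-bipartite matching with a projected generic delta-matroid, using a smaller reduction to ordinary weighted matching.

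**Keywords:** constrained matching, delta-matroid, mixed skew-symmetric matrix, local search

## 1 Introduction

Let $G=(V,E)$ be a graph, and write $\partial M$ for the set of vertices covered by a matching $M$. Many constrained matching problems require $\partial M$ to lie in a prescribed family. When the family consists of the independent sets of a linear matroid, we obtain linear matroid matching, or equivalently linear matroid parity. Lovász [14] solved this problem in polynomial time, and faster algorithms based on augmenting paths and blossoms followed [5, 10]. Geelen, Iwata, and Murota [9] extended the augmenting path method to the parity problem for linear delta-matroids.

Kakimura and Takamatsu [11] studied the case where the family is a projection of a linear delta-matroid. They gave deterministic polynomial-time algorithms for three problems:

1. maximum weight matching in any graph, when the representing matrix is generic [11, Theorem 4.1];
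2. maximum cardinality bipartite matching, when the delta-matroid is untwisted and lies on one vertex side [11, Theorem 5.2];
3. the second problem with a linear matroid imposed on the other side [11, Theorem 5.4].

For the last two, they represent an induced delta-matroid by a mixed skew-symmetric matrix and run the delta-matroid greedy algorithm [1] on it. Each membership query is answered through a rank formula [15] and the algorithm of [9], where most of the difficulty lies. Koana and Wahlström [12] later solved the cardinality problem for all graphs and all projected linear delta-matroids. Their algorithm is randomized, so it does not imply the deterministic results.

Our aim is to prove the second and third results without this machinery. We show that changing one variable at a time finds a numerical point at which the inverse of a mixed skew-symmetric matrix has the same zero entries as the symbolic inverse. One Pfaffian expansion then turns this into a matching algorithm. The algorithm is much slower than those based on augmenting paths; the gain is in the proof.

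Improving an evaluation by local changes is an idea of Geelen, who used it for matrix completion [6] and, with the Gallai–Edmonds decomposition, for Tutte matrices [7]. Geelen and Iwata [8] carried the algebraic approach to mixed skew-symmetric matrices and proved a min-max formula for their rank. Block matrices like the one in Section 5 appear in [8, 11, 12]. Our contribution is the quantity to be improved and the direct proof that a local optimum suffices, which needs no min-max or structure theorem.

For the first result the simplification is modest. We keep the reduction of [11] to weighted matching and remove its auxiliary vertices. We also add a step that makes the cubic time bound independent of the number of projected elements, apart from reading the input.

Section 2 fixes notation, and Section 3 analyzes the local search. Sections 4 and 5 treat the generic and bipartite problems, respectively. Section 6 relates the proof to matroid parity.

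## 2 Skew-symmetric matrices and delta-matroids

### 2.1 Pfaffians

All matrices are over a field $\mathbf F$ of characteristic zero, or over a field of rational functions over $\mathbf F$. All algorithms are deterministic. *Polynomial time* means polynomially many field operations and, for $\mathbf F=\mathbb Q$, polynomially many bit operations. Gaussian elimination meets both requirements [3].

We write $K[I,J]$ for a submatrix, $K[I]$ for a principal submatrix, and $\chi_i$ for a unit vector. A *pair* is a two-element set.

Let $K$ be skew-symmetric with index set $U$. Its Pfaffian $\operatorname{pf}K$ is the signed sum, over all partitions of $U$ into pairs, of the products of the corresponding entries. It is $0$ for odd $|U|$ and $1$ for $U=\emptyset$. We have $\det K=(\operatorname{pf}K)^2$, and $u^\top Ku=0$ for every vector $u$. If $K$ is nonsingular, then $K^{-1}$ is skew-symmetric, and Jacobi's identity states that

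$$
\det (K^{-1})[Y]=\frac{\det K[U\setminus Y]}{\det K}\qquad (Y\subseteq U). \tag{1}
$$

### 2.2 Projected linear delta-matroids

Let $K$ be skew-symmetric with index set $V\cup R$, where $V\cap R=\emptyset$, and let $S\subseteq V$. The *projected linear delta-matroid* given by $K$ and $S$ has the family of feasible sets

$$
\mathcal F(K,S)=\{(X\cap V)\triangle S \mid X\subseteq V\cup R,\ K[X]\text{ is nonsingular}\}.
$$

It is *untwisted* if $S=\emptyset$. It is *generic* if the nonzero entries of $K$ above the diagonal are algebraically independent over $\mathbb Q$. We will not need the exchange axiom.

## 3 Inverses of mixed skew-symmetric matrices

Let $U$ be an ordered set of size $n\ge2$. For a pair $f=\{i,j\}\subseteq U$ with $i<j$, put $B_f=\chi_i\chi_j^\top-\chi_j\chi_i^\top$, so that $u^\top B_fv=u_iv_j-u_jv_i$. We consider a *mixed skew-symmetric matrix*

$$
P(x)=P_0+\sum_{e\in E}x_eB_e ,
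$$

where $P_0$ is a constant skew-symmetric matrix, $E$ is a set of pairs called *edges*, and the $x_e$ are indeterminates. This section proves the following.

**Theorem 3.1.** *Given $a\in\mathbf F^E$ with $P(a)$ nonsingular, we can find in polynomial time a point $b$ such that $P(b)$ is nonsingular and $P(b)^{-1}$ has the same zero entries as $P(x)^{-1}$. Each $b_e$ is either $a_e$ or a nonnegative integer of magnitude $O(n^5)$.*

### 3.1 Stable points

Put $N=P^{-1}$. For an index $s$ and arbitrary pairs $f,g$, not necessarily edges, define

$$
z=N\chi_s,\qquad u_g=NB_gz,\qquad h_{fg}=z^\top B_fu_g=z^\top B_fNB_gz .
$$

The dependence on $s$ is suppressed. Transposition gives $h_{fg}=-h_{gf}$ and $u_e^\top=z^\top B_eN$. Let $\partial_f$ denote differentiation with respect to $x_f$, for an edge $f$. From $\partial_fN=-NB_fN$ and the product rule we obtain

$$
\partial_fz=-u_f,\qquad
-\partial_fh_{eg}=u_f^\top B_eu_g+u_e^\top B_fu_g+u_e^\top B_gu_f. \tag{2}
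$$

The *test functions* are the entries of $N$ and the functions $h_{fg}$, for all $s,f,g$. Their number is $m=O(n^5)$. A point at which $P$ is nonsingular is *stable* if every test function that vanishes there also has zero gradient there.

Consider the following procedure.

> **Local search.** As long as possible, reset one coordinate of the current point to a value in $\{0,1,\dots,6m+2\}$ so that $P$ stays nonsingular and the number of nonzero test functions increases.

**Lemma 3.2.** *The local search stops at a stable point in polynomial time.*

*Proof.* There are at most $m$ improvements, each found by polynomially many matrix inversions.

Suppose that a test function $\varphi$ satisfies $\varphi=0$ and $\partial_e\varphi\ne0$ at the current point, and let only $x_e$ vary. The determinant and cofactors of $P$ have degree at most $2$ in $x_e$. Hence each test function is a polynomial of degree at most $6$ in $x_e$, divided by $(\det P)^3$. On this line, none of $\det P$, $\varphi$, and the currently nonzero test functions vanishes identically. Together they exclude at most $6m+2$ values of $x_e$, so an improvement exists. $\square$

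### 3.2 Zero entries at a stable point

Fix a stable point $b$ and an index $s$. From now on, $P,N,z,u_g,h_{fg}$ and their derivatives denote the values at $b$.

Call a vector $u$ *flat on* $C\subseteq U$ if its restriction to $C$ is a scalar multiple of the restriction of $z$. Since $h_{fg}=z^\top B_fu_g$ is a $2\times2$ determinant, we have:

> $(*)$ If $u_g$ is flat on the pair $f$, then $h_{fg}=0$. The converse holds if $z$ is not identically zero on $f$.

An edge is *active* if $z$ is not identically zero on it. Declare two active edges $e,f$ *adjacent* if $h_{ef}\neq0$. Let $E_1,\dots,E_k$ be the connected classes of this relation, and let $U_c$ be the union of the edges in $E_c$. The sets $U_c$ may overlap. They play the part of the odd components in matching theory.

**Lemma 3.3.** *Let $g$ be a pair with $h_{eg}=0$ for all $e\in E_c$. Then $u_g$ is flat on $U_c$. In particular, $h_{fg}=0$ for all pairs $f\subseteq U_c$.*

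*Proof.* If $z$ vanishes on $g$, then $u_g=0$. Otherwise, for each $e\in E_c$, statement $(*)$ shows that $u_g=\alpha_ez$ on $e$ for some scalar $\alpha_e$, and that $u_e$ is flat on $g$.

Let $e,f\in E_c$ be adjacent. The three terms in (2) are

$$
u_f^\top B_eu_g=-\alpha_eh_{ef},\qquad
u_e^\top B_fu_g=\alpha_fh_{ef},\qquad
u_e^\top B_gu_f=0 .
$$

Since $h_{eg}=0$, stability gives $0=\partial_fh_{eg}=(\alpha_e-\alpha_f)h_{ef}$. Thus $\alpha_e=\alpha_f$, and by connectivity $\alpha_e$ is constant on $E_c$. $\square$

**Lemma 3.4.** *Let $q$ be a vector supported on $U_c$ with $z^\top q=0$. Then*

(i) *$Nq$ is flat on $U_d$ for every $d\neq c$;*

(ii) *$Nq$ vanishes at every index where $z$ vanishes.*

*Proof.* Choose $r\in U_c$ with $z_r\neq0$. The vectors $z_i\chi_r-z_r\chi_i$, for $i\in U_c\setminus\{r\}$, span all such $q$. We may therefore assume that $q=B_fz$ for a pair $f\subseteq U_c$, so that $Nq=u_f$.

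(i) Every $g\in E_d$ satisfies $h_{eg}=0$ for all $e\in E_c$, so $h_{fg}=0$ by Lemma 3.3. Thus $h_{gf}=0$ for all $g\in E_d$. By Lemma 3.3 again, $u_f$ is flat on $U_d$.

(ii) Let $z_t=0$ and $g=\{r,t\}$. Then $h_{pg}=\pm z_r(u_p)_t$ for every pair $p$. Stability gives $(u_e)_t=-\partial_ez_t=0$, and hence $h_{eg}=0$, for every edge $e$. Lemma 3.3 yields $h_{fg}=0$, that is, $(u_f)_t=0$. $\square$

*Proof of Theorem 3.1.* Let $b$ be the output of the local search, and fix $s$. It suffices to show that $P(b+y)^{-1}\chi_s$ vanishes wherever $z$ does, where $y=(y_e)$ is a vector of indeterminates. We first perturb each class separately and then combine the solutions. Lemma 3.4 is a linear statement, so it also applies to vectors over $\mathbf F(y)$.

Put $D_c=\sum_{e\in E_c}y_eB_e$. The matrix $P+D_c$ is nonsingular because it is so at $y=0$. Define

$$
z^{(c)}=(P+D_c)^{-1}\chi_s,\qquad q_c=D_cz^{(c)} .
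$$

Then $z^{(c)}=z-Nq_c$, the vector $q_c$ is supported on $U_c$, and skew-symmetry gives

$$
z^\top q_c=(z^{(c)})^\top D_cz^{(c)}+(Nq_c)^\top q_c=0 .
$$

By Lemma 3.4(i), for $d\neq c$ we have $Nq_d=\mu_{cd}z$ on $U_c$. Here $\mu_{cd}$ is a rational function that takes the value $0$ at $y=0$, since $q_d$ does. The linear system

$$
\lambda_c+\sum_{d\ne c}\mu_{cd}\lambda_d=1\qquad(c=1,\dots,k)
$$

has a solution, because its matrix is the identity at $y=0$. Set

$$
\tilde z=z-\sum_d\lambda_dNq_d .
$$

On $U_c$ we have $\tilde z=\lambda_cz-\lambda_cNq_c=\lambda_cz^{(c)}$, and so $D_c\tilde z=\lambda_cq_c$. By Lemma 3.4(ii), $\tilde z$ vanishes wherever $z$ does. In particular, $B_e\tilde z=0$ for every inactive edge $e$. Therefore

$$
P(b+y)\tilde z=P\tilde z+\sum_cD_c\tilde z=\chi_s-\sum_d\lambda_dq_d+\sum_c\lambda_cq_c=\chi_s .
$$

Thus $P(b+y)^{-1}\chi_s=\tilde z$, which vanishes wherever $z$ does. $\square$

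## 4 Generic delta-matroid matching

This section is independent of Section 3. We use the theorem that a maximum weight matching in a graph on $n$ vertices can be found in $O(n^3)$ time [4, 13]. A generic matrix $K$ is given by its *support graph* $H$, which has vertex set $V\cup R$ and an edge $\{i,j\}$ whenever $K_{ij}\ne0$.

**Theorem 4.1** ([11, Theorem 4.1]). *Let $G=(V,E)$ be a graph with weights $w:E\to\mathbb R_+$, let $K$ be generic, and let $S\subseteq V$. Once the input has been read, $O(|V|^3)$ time suffices to find a maximum weight matching $M$ with $\partial M\in\mathcal F(K,S)$, or to report that none exists.*

*Proof.* The terms of a generic Pfaffian cannot cancel. Hence $\partial M\in\mathcal F(K,S)$ if and only if $H$ has a matching $L$ such that each vertex of $S$ is covered by exactly one of $M$ and $L$, and each vertex of $V\setminus S$ by both or neither.

Take disjoint copies of $G$ and $H$. Identify the two copies of each vertex of $S$, and join the two copies of each vertex of $V\setminus S$ by a new edge. The condition above says exactly that $M\cup L$ extends, by new edges, to a matching that covers every vertex outside $R$. Give weight $w$ to the edges of $G$ and weight $0$ to the others. Then add $1+w(E)$ to each edge for each of its ends outside $R$. A maximum weight matching covers all vertices outside $R$ whenever this is possible, and its part in $G$ is then optimal.

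This graph has at most $2|V|+|R|$ vertices, so it remains to arrange that $|R|\le|V|$. We use the standard way of shortening a presentation of a transversal matroid. Edges inside $R$ do not affect $\partial L\cap V$ and can be dropped. Find a maximum matching $L_0$ among the edges between $V$ and $R$. Each search for an augmenting path from $V$ meets at most $|V|+1$ vertices of $R$, so this takes $O(|V|^3)$ time in total.

Suppose that $J\subseteq V$ can be matched into $R$, and choose such a matching $L_1$ sharing as many edges as possible with $L_0$. If $L_1$ covered some $r\in R\setminus\partial L_0$, the path of $L_0\triangle L_1$ starting at $r$ would end in $R$, since $L_0$ is maximum. Switching $L_1$ along this path would contradict its choice. Thus we may delete $R\setminus\partial L_0$, which leaves $|R|\le|V|$. $\square$

## 5 Bipartite delta-matroid matching

Let $G=(V^+,V^-;E)$ be a simple bipartite graph, and put $\partial^\pm M=\partial M\cap V^\pm$. Let $A$ be a matrix with row set $W$ and column set $V^+$, and let $K$ be a skew-symmetric matrix on $V^-\cup R$. Neither matrix is assumed to be generic. A matching $M$ is *feasible* if the columns of $A$ in $\partial^+M$ are linearly independent and $\partial^-M\in\mathcal F(K,\emptyset)$.

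### 5.1 A generating polynomial

Define a skew-symmetric matrix on $\Omega=W\cup V^+\cup V^-\cup R$ by

$$
Q=\begin{pmatrix}O&A\\-A^\top&O\end{pmatrix}\oplus K .
$$

For $Z\subseteq W\cup R$, the matrix $Q[Z\cup\partial M]$ is nonsingular if and only if both $A[Z\cap W,\partial^+M]$ and $K[\partial^-M\cup(Z\cap R)]$ are square and nonsingular. So $M$ is feasible exactly when this happens for some $Z$, and then $|M|=|Z\cap W|$.

Let $\Omega'=\{s'\mid s\in\Omega\}$ be a copy of $\Omega$. Let $T=\sum_{e\in E}x_eB_e$ be the Tutte matrix of $G$, placed on $\Omega'$ and padded with zeros. On $\Omega\cup\Omega'$, put

$$
P=\begin{pmatrix}Q&I\\-I&T\end{pmatrix}.
$$

Obtain $P_Z$ from $P$ by deleting the rows and columns $s'$ with $s\in Z$. Write $p_Z=\operatorname{pf}P_Z$ and $x^M=\prod_{e\in M}x_e$.

**Lemma 5.1.** *The polynomial $p_Z$ is multilinear and homogeneous of degree $|Z\cap W|$, or zero. A matching $M$ is feasible if and only if $x^M$ occurs in some $p_Z$, and no other monomials occur.*

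*Proof.* A nonzero term of $\operatorname{pf}P_Z$ pairs some primed indices along a matching $M$ of $G$ and pairs every other primed index with its original. The remaining indices form $Z\cup\partial M$ and are paired within $Q$. Collecting the terms for each $M$ gives

$$
p_Z=\sum_M\pm\operatorname{pf}Q[Z\cup\partial M]\;x^M .
$$

The assertions follow from the description of $Q[Z\cup\partial M]$ above. $\square$

We therefore seek $Z$ with $p_Z\ne0$ and $|Z\cap W|$ maximum. Call a set $Y\subseteq W\cup R$ *improving* for $Z$ if $|(Z\triangle Y)\cap W|>|Z\cap W|$.

**Lemma 5.2.** *Suppose that $P_Z(b)$ is nonsingular and that $P_Z(b)^{-1}$ has the same zero entries as $P_Z(x)^{-1}$. If $p_{Z\triangle Y}\ne0$ for an improving set $Y$, then $p_{Z\triangle\{s,t\}}(b)\ne0$ for an improving pair $\{s,t\}$.*

*Proof.* Put $N=P_Z^{-1}$. For $s\in W\cup R$, let $\hat s=s$ if $s\in Z$ and $\hat s=s'$ otherwise. Deleting $\hat Y=\{\hat s\mid s\in Y\}$ from $P_Z$ gives the same matrix as deleting $s$ and $s'$, for all $s\in Y\cap Z$, from $P_{Z\triangle Y}$. The latter deletion preserves the determinant, since the only nonzero entry of row $s'$ is a $-1$ in column $s$. Hence (1) gives, for every $Y\subseteq W\cup R$,

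$$
\operatorname{pf}N[\hat Y]=\pm\,p_{Z\triangle Y}/p_Z. \tag{3}
$$

For the given $Y$, this Pfaffian has a nonzero term. Thus $Y$ splits into pairs $\{s,t\}$ with $N_{\hat s\hat t}\ne0$. The change in $|Z\cap W|$ is additive over these pairs, so one of them is improving. For that pair $N_{\hat s\hat t}(b)\neq0$, and (3) applied to $\{s,t\}$ finishes the proof. $\square$

### 5.2 Algorithm via local search

**Theorem 5.3** ([11, Theorems 5.2 and 5.4]). *For a bipartite graph with a linear matroid on $V^+$ and an untwisted projected linear delta-matroid on $V^-$, given by matrices $A$ and $K$ over $\mathbf F$, a maximum cardinality feasible matching can be found in polynomial time.*

Taking $A=I$ gives the version with no constraint on $V^+$.

*Proof.* Start with $Z=\emptyset$ and $b=0$, where $\det P_Z(b)=1$. The following steps maintain $p_Z(b)\neq0$.

1. Update $b$ by applying Theorem 3.1 to $P_Z$.
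2. If $p_{Z\triangle\{s,t\}}(b)\ne0$ for an improving pair $\{s,t\}$, replace $Z$ by $Z\triangle\{s,t\}$ and return to Step 1.
3. As long as a nonzero coordinate of $b$ can be set to zero while keeping $p_Z(b)\ne0$, do so. Output $F=\{e\in E\mid b_e\ne0\}$.

Step 1 is executed at most $|W|+1$ times. The coordinates of $b$ remain polynomially bounded integers, and each test in Steps 2 and 3 is a determinant computation. Thus the running time is polynomial.

By Lemmas 5.1 and 5.2, on reaching Step 3 the degree $\nu=|Z\cap W|$ of $p_Z$ is the maximum size of a feasible matching. When Step 3 ends, setting any $b_e$ with $e\in F$ to zero makes $p_Z$ vanish. By multilinearity, $b_e\,\partial_ep_Z(b)=p_Z(b)$ for these $e$. Euler's identity for homogeneous polynomials gives

$$
\nu\,p_Z(b)=\sum_{e\in E}b_e\,\partial_ep_Z(b)=|F|\,p_Z(b),
$$

so $|F|=\nu$. Since $p_Z(b)\ne0$, some monomial $x^M$ of $p_Z$ has $M\subseteq F$. As $|M|=\nu$, we conclude that $F=M$, a maximum feasible matching. $\square$

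Step 3 is a form of the usual self-reduction. A similar test on coefficients appears in [2, Lemma 4.1].

## 6 Related parity problem

Let $G$ be a perfect matching between $V^+$ and $V^-$, let $R=\emptyset$, and let $K$ be a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The blocks divide the columns of $A$ into pairs, and feasible matchings correspond to linearly independent unions of these pairs. Hence Theorem 5.3 contains linear matroid parity in characteristic zero, and any proof of it must either cite or supply an algorithm for that problem. The proof in [11] cites one for the more general delta-matroid parity problem, whereas Sections 3 and 5 supply one.

In the same way, Theorem 4.1 contains ordinary weighted matching: take $S=\emptyset$ and give each vertex of $V$ a private neighbor in $R$. This special case is the only optimization result assumed in its proof.
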